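\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\def\ep{\hbox{ }\hfill$\Box$}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}

\begin{document}
\title{Nonconvergence of Second Order Markov Processes with Trivial Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a transition probability tensor of order $3$ and dimension $n$, and let $F_P(x)=Px^2$. Hu and Qi proved that an irreducible $P$ has a unique stationary vector if $1$ is not an eigenvalue of $\nabla F_P$ on the simplex. They also proved that the power method and the second order Markov process $x^{(t)}=Px^{(t-1)}x^{(t-2)}$ converge if all entries of $P$ exceed $\frac1{2n}$. We show that $\frac12$ cannot be replaced by a smaller absolute constant, even if the spectrum is the best possible. For every sufficiently large $n$, we construct a tensor with entries at least $(\frac12-n^{-1/711})\frac1n$ such that the Jacobians of both iterations are nilpotent on the tangent space at every point. Nevertheless, both iterations have positive topological entropy and orbits of every least period except $2$, which the spectrum rules out. Both fail to converge from the uniform vector, and from a set of initial vectors whose relative volume tends to $1$.
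\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Transition probability tensor, second order Markov process, power method, nilpotent Jacobian
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 15A69; 37C25; 37B10; 60J10; 65F15
\end{abstract}

\section{Introduction}
\hspace{4mm} The spectrum of a stochastic matrix decides whether its Markov chain converges. In the most favorable case the eigenvalues are $1,0,\ldots,0$, and the stationary distribution is reached in finitely many steps. It is natural to ask how much of this remains true for tensors.

A third order $n$ dimensional {\em transition probability tensor} $P=(p_{ijk})$ is a nonnegative tensor with $\sum_ip_{ijk}=1$ for all $j,k$. Write $(Pxy)_i:=\sum_{j,k}p_{ijk}x_jy_k$, let $e$ be the vector of all ones, and let $\Delta_n:=\{x\in\R^n_+\;|\;e^Tx=1\}$. We study the two iterations
\begin{equation}\label{it}
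x^{(t)}=Px^{(t-1)}x^{(t-\sigma)},\qquad \sigma\in\{1,2\},
\end{equation}
on $\Delta_n$. The case $\sigma=1$ is the {\em power method}, which iterates $F_P(x):=Pxx$. The case $\sigma=2$ is the {\em second order Markov process} in the sense of \cite{hq,ln}, which iterates $g(x,y):=(Pxy,x)$ on $\Delta_n\times\Delta_n$. An {\em orbit} is a solution of (\ref{it}). It is either two-sided, or defined for $t\geq1-\sigma$ with {\em initial vectors} $x^{(1-\sigma)}$ and $x^{(0)}$.

Hu and Qi \cite{hq} work with two hypotheses. The first is spectral, in the spirit of Kellogg \cite{k}: if $P$ is irreducible and $1$ is not an eigenvalue of $\nabla F_P$ on $\Delta_n$, then the fixed point is unique. The second is $\min p_{ijk}>\frac1{2n}$. It puts all eigenvalues of $\nabla F_P$ inside the unit disk, apart from the eigenvalue $2$ forced by homogeneity, and it makes both iterations converge. For the power method this bound goes back to Ganikhodzhaev and Sarymsakov, see \cite[Theorem 7]{gr}. Weaker sufficient conditions, based on contraction, are given in \cite{ft,gly,ln}. Positive tensors without convergence are also known, see \cite[Section 3.1]{ft}.

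We ask whether spectral information can compensate for a weaker bound on the entries. We show that, in large dimension, it cannot. We construct tensors with entries at least $(\frac12-n^{-1/711})\frac1n$ for which $\nabla F_P(x)$ has the eigenvalues $2,0,\ldots,0$ at {\em every} $x\in\Delta_n$, and $\nabla g$ is everywhere nilpotent on the tangent space. Such a spectrum excludes a second fixed point and an orbit of least period $2$. Our tensors have orbits of all other periods, and most orbits do not converge. More generally, for any strongly connected directed graph without loops or $2$-cycles, both iterations can be made to follow all its walks, with an exponent that depends on the size of the graph.

The closest earlier examples concern general maps. Belitskii and Lyubich \cite{bl} conjectured that the iterates of a smooth self-map of a compact convex set converge if its Jacobian has spectral radius less than $1$ everywhere. Real counterexamples were given in \cite{sw,sl}. For the corresponding problem on the whole space, the discrete Markus--Yamabe problem, there are polynomial maps with unbounded orbits \cite{ceghm} or with orbits of period $3$ \cite{cg}, and planar maps with horseshoes \cite{hs}. We borrow an algebraic cancellation from this literature, see Example \ref{ex}. The main difficulty is to keep this cancellation exact on a whole invariant simplex, with all coefficients nearly large enough to make the map a contraction. We know of no earlier polynomial self-map of a compact convex body that has nilpotent Jacobian and a nonconvergent orbit.

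In Section 2 we introduce the spectral property and construct a family of tensors that have it. In Section 3 we reduce their dynamics to a difference equation with a freely chosen nonlinearity. The main result, Theorem \ref{main}, is proved in Section 4. The last section contains a small example and comments on the scope of the result.

\section{The spectral property}
\hspace{4mm} We first record what a trivial spectrum does imply, and then give the construction. Throughout, $\bar x:=e^Tx$ and $Z:=\{\xi\in\C^n\;|\;\bar\xi=0\}$.

\subsection{General case}
\hspace{4mm} For $x,y\in\C^n$, define the linear map
\[
J(x,y)\xi:=P\xi y+Px\xi .
\]
It maps $Z$ into $Z$, since $e^TPxy=\bar x\bar y$. We call $P$ {\em spectrally trivial} if $J(x,y)$ is nilpotent on $Z$ for all $x,y\in\C^n$.

\begin{Proposition}\label{p1}
Suppose that $P$ is a spectrally trivial transition probability tensor.
\begin{itemize}
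\item[(a)] For every $x\in\Delta_n$, the eigenvalues of $\nabla F_P(x)$ are $2,0,\ldots,0$. At every point, $\nabla g$ is nilpotent on $Z\times Z$.
\item[(b)] $F_P$ has exactly one fixed point in $\Delta_n$, and it is locally attracting for both iterations. Neither iteration has an orbit of least period $2$.
\item[(c)] The tensor with entries $\frac12(p_{ijk}+p_{ikj})$ is spectrally trivial.
\end{itemize}
\end{Proposition}

\noindent{\bf Proof.} (a) We have $\nabla F_P(x)=J(x,x)$ and $e^TJ(x,x)=2e^T$. Suppose that $(\xi,\xi')\in Z\times Z$ and
\[
\nabla g(x,y)(\xi,\xi')=(P\xi y+Px\xi',\,\xi)=\lambda(\xi,\xi')
\]
with $\lambda\neq0$. Then $\xi'=\xi/\lambda$ and $J(x/\lambda,y)\xi=\lambda\xi$, so $\xi=\xi'=0$.

(b) A fixed point exists by Brouwer's theorem, and it is locally attracting by (a). Every polynomial map $\Phi$ of degree at most $2$ satisfies the familiar identity
\[
\Phi(z)-\Phi(z')=\nabla\Phi\Big(\frac{z+z'}2\Big)(z-z').
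\]
For $\Phi=F_P$ or $\Phi=g$, two fixed points would therefore give the eigenvalue $1$ on the tangent space, and a $2$-cycle would give the eigenvalue $-1$.

(c) For the new tensor, $J(x,y)$ is replaced by $J(\frac{x+y}2,\frac{x+y}2)$. \ep

\medskip
No spectral assumption is needed when the entries are large. The next statement is due to Hu and Qi for strict inequality. The endpoint is routine, compare \cite[Theorem 2.2]{b}.

\begin{Proposition}\label{p2}
Suppose that $P$ is a transition probability tensor with $\min p_{ijk}\geq\frac1{2n}$. Then all orbits of both iterations converge to the same fixed point.
\end{Proposition}

\noindent{\bf Proof.} Let $\delta:=\min p_{ijk}$, and let $D_t:=\frac12\|x^{(t)}-x^*\|_1$ for a fixed point $x^*$. The tensor $(p_{ijk}-\delta)$ is nonnegative with column sums $1-n\delta$. Coupling the two arguments independently gives
\[
D_t\leq(1-n\delta)\big(1-(1-D_{t-1})(1-D_{t-\sigma})\big).
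\]
Hence $D:=\limsup D_t$ satisfies
\begin{equation}\label{tv}
D\leq(1-n\delta)(2D-D^2).
\end{equation}
If $n\delta\geq\frac12$, then $D=0$. \ep

\subsection{A family of transition probability tensors}
\hspace{4mm} Fix $d\geq1$ and put $m:=d+1$. The unit vectors of $\R^m$ are $e_0,\ldots,e_d$, the maximum norm is $|\cdot|$, and $\circ$ is the entrywise product. Fix a bounded Lipschitz map $h:\R^m\to\R^m$ with $h(0)=0$. From now on $n$ is sufficiently large in terms of $d$ and $h$, and the constants in $O(\cdot)$ depend only on $d$ and $h$.

The tensor has two parts, joined in a loop. A few {\em registers} multiply two time differences of a signal, in such a way that no eigenvector of a Jacobian with nonzero eigenvalue can pass through them. They may use only a small share of the probability, so their output is weak. A chain of {\em layers} then collects many independent samples of this output, and the new signal is $h$ of the estimate. The layers rely on the fact that a sample can be inherited from either argument of $P$, so that any inheritance probability $\gamma>\frac12$ increases its mass. This use of supercritical branching and a large alphabet is familiar from reconstruction on trees \cite{mo}.

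\medskip\noindent{\bf Parameters.} Let $r:=\lfloor n^{1/(76m+254)}\rfloor$, and let $K=2^B$ be the power of $2$ with $r^{38}\leq K<2r^{38}$. Put $\eta:=r^{-250}$ and
\[
\tau_b:=4^{b+1-B}r^{-4}\;\;(0\leq b\leq B),\qquad
\mu_b:=r^{-81}\tau_b\;\;(0\leq b<B),\qquad \mu_B:=\tfrac12r^{-8}.
\]
Define $\gamma>0$, $\gamma_b$ for $b<B$, and $\delta$ by
\[
\binom{2r-1}{r}\gamma^{2r-1}=r^{81},\qquad \gamma_b:=\frac{\mu_{b+1}}{\tau_b^2},\qquad n\delta:=1-\gamma-\frac{3m+3}r .
\]
Since $2^{2r-1}/(2r)\leq\binom{2r-1}r\leq2^{2r-1}$, we have $r^{81}\leq(2\gamma)^{2r-1}\leq2r^{82}$. Hence $\frac12<\gamma\leq\frac12+O(\frac{\log r}r)$. From $\tau_0>r^{-80}$ and $\mu_b>r^{-161}$ we obtain
\begin{equation}\label{par}
\gamma_b\leq\tfrac12,\qquad \eta\leq\tau_0\mu_b,\qquad \ell(2\gamma)^\ell\eta\leq\tau_0^2\quad(0\leq\ell\leq2r-1).
\end{equation}

\medskip\noindent{\bf States.} The {\em cells} are the triples $(b,\ell,c)$ with $0\leq b<B$ and $0\leq c\leq\ell\leq2r-1$, together with the last cell $(B,0,0)$. The cell $(b,\ell,c)$ has one state for each multiset of $2^b$ vectors from $\{\pm e_0,\ldots,\pm e_d\}$. This multiset is the {\em content} of the state. Cells with the same $(b,\ell)$ form a {\em layer}, and the layers are ordered lexicographically.

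The {\em nominal mass} of $C=(b,\ell,c)$ is $\mu_C:=\mu_b\binom\ell c\gamma^\ell$. Thus $(b,2r-1,r)$ and $(b,2r-1,r-1)$ both have nominal mass $\tau_b$. For $b<B$, the layer $(b,\ell)$ has total nominal mass $\mu_b(2\gamma)^\ell\leq2r\tau_b$, so
\begin{equation}\label{mass}
\sum_{C=(b',\ell,c),\;b'\leq b}\mu_C\leq4r^2\sum_{b'\leq b}\tau_{b'}\leq6r^2\tau_b .
\end{equation}

A {\em register} $\rho$ is a pair of states $\rho^+,\rho^-$ with a weight $\theta>0$ and a range $S>0$. Its value is the linear form $\rho(x):=S(x_{\rho^+}-x_{\rho^-})/\theta$. Outside the cells we take $3m+2$ registers of weight $1/r$. Their values form two scalars $z(x),f(x)$ and three $m$-vectors $u(x),v(x),w(x)$. The first cell $(0,0,0)$ provides $m$ further registers $q_0,\ldots,q_d$, where $q_i^\pm$ is the state with content $\pm e_i$. They have weight $\mu_0/m$ and a common range $R$, and their values form the vector $q(x)$.

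The number $N$ of states described so far is $O(Br^2(K+1)^{2m})$. Hence $N\leq r^{76m+3}$ and
\begin{equation}\label{count}
\delta N\leq N/n\leq\eta/r .
\end{equation}
The other $n-N$ states are called {\em blank}. For a state $k$ in the last cell, let $\langle k\rangle\in\R^m$ be the average of its content. The {\em signal} is the linear map
\begin{equation}\label{sig}
a(x):=f(x)e_0+\frac1{\mu_B}\sum_{k\in(B,0,0)}x_k\,h\big(mR\langle k\rangle\big).
\end{equation}

\medskip\noindent{\bf Entries.} To each register we assign a bilinear form $H(x,y)=\sum H_{jk}x_jy_k$, as follows:
\begin{equation}\label{reg}
\begin{aligned}
H_z&:=\bar x\bar y, & H_f&:=(\bar x-z(x))\bar y,\\
H_u&:=a(x)\bar y, & H_w&:=v(x)\bar y-a(x)\circ u(y)-u(x)\circ a(y),\\
H_v&:=a(x)\circ a(y),\qquad & H_q&:=w(x)\bar y+u(x)\circ u(y).
\end{aligned}
\end{equation}
The ranges are chosen so that $|H_{jk}|\leq S$ for every register. Give $z$ and $f$ the ranges $1$ and $2r$. Since $h$ is bounded, the coefficients of $a$ are bounded by a number $A=O(r^8)$ that does not depend on $R$. We take $A\geq r^8$. Next choose ranges $O(r^8)$, $O(r^{16})$, $O(r^{17})$ and $R=O(r^{18})$ for $u$, $v$, $w$ and $q$, in this order, large enough for every linear map $a$ with coefficients bounded by $A$. Thus the definitions are not circular.

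For each pair $(j,k)$, start with $p_{ijk}=\delta$ for all $i$ and make the following additions.
\begin{itemize}
\item[(P1)] For each register, add $\frac\theta2(1\pm H_{jk}/S)$ at $i=\rho^\pm$.
\item[(P2)] Suppose that $j$ is in a cell $(b,\ell,c)$ with $b<B$ and $\ell<2r-1$, and that $k$ is neither in that layer nor in an earlier one. Add $\gamma$ at the state of $(b,\ell+1,c)$ with the content of $j$.
\item[(P3)] Suppose the same with $j$ and $k$ interchanged. Add $\gamma$ at the state of $(b,\ell+1,c+1)$ with the content of $k$.
\item[(P4)] Suppose that $j$ is in $(b,2r-1,r)$ and $k$ is in $(b,2r-1,r-1)$. Add $\gamma_b$ at the state of $(b+1,0,0)$ whose content is the sum of the two multisets.
\item[(P5)] Add the same amount at every blank state so that $\sum_ip_{ijk}=1$.
\end{itemize}
Rules (P2)--(P5) add nothing to a register. Hence, for every register and all $x,y\in\C^n$,
\begin{equation}\label{read}
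\rho(Pxy)=H_\rho(x,y),\qquad (Pxy)_{\rho^+}+(Pxy)_{\rho^-}=(2\delta+\theta)\bar x\bar y .
\end{equation}

\begin{Theorem}\label{t1}
The tensor $P$ is a spectrally trivial transition probability tensor, and $\min p_{ijk}\geq\delta=\big(\frac12-O(\frac{\log r}r)\big)\frac1n$.
\end{Theorem}

\noindent{\bf Proof.} At most one of (P2), (P3), (P4) applies to a given pair, and it adds at most $\gamma$. Rule (P1) adds $(3m+2)/r+\mu_0\leq(3m+3)/r$ in total. So the amount added in (P5) is nonnegative, which proves the assertions about the entries.

Now suppose that $\xi\in Z$ and $J(x,y)\xi=\lambda\xi$ with $\lambda\neq0$. We show in three steps that $\xi=0$.

{\bf I}. {\em $\xi$ vanishes on the first layer.}

By (\ref{read}), every register satisfies $\xi_{\rho^+}+\xi_{\rho^-}=0$ and $\lambda\rho(\xi)=H_\rho(\xi,y)+H_\rho(x,\xi)$. In particular, $\xi$ vanishes on a register as soon as $\rho(\xi)=0$. Since $\bar\xi=0$, we get $z(\xi)=0$ and then $f(\xi)=0$. With $s:=x+y$, the other equations are
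\[
\begin{aligned}
\lambda u(\xi)&=\bar y\,a(\xi), & \lambda w(\xi)&=\bar y\,v(\xi)-a(\xi)\circ u(s)-u(\xi)\circ a(s),\\
\lambda v(\xi)&=a(\xi)\circ a(s),\qquad & \lambda q(\xi)&=\bar y\,w(\xi)+u(\xi)\circ u(s).
\end{aligned}
\]
The two on the left give $\bar y\,v(\xi)=u(\xi)\circ a(s)$. Therefore $\lambda w(\xi)=-a(\xi)\circ u(s)$, and so $\bar y\,w(\xi)=-u(\xi)\circ u(s)$. Hence $q(\xi)=0$.

{\bf II}. {\em $\xi$ vanishes on every layer.}

Let $i$ be a state in a layer other than the first. By (P2)--(P4), the bilinear form $(Pxy)_i$ depends on each argument only through its sum and its coordinates in earlier layers. If $\xi$ vanishes on these layers, then $\lambda\xi_i=(P\xi y)_i+(Px\xi)_i=0$. The claim follows by induction.

{\bf III}. {\em $\xi=0$.}

By {\bf II} and $f(\xi)=0$, we have $a(\xi)=0$. The equations in {\bf I} then give $u(\xi)=v(\xi)=w(\xi)=0$. So $\xi$ is supported on the blank states. By (P5), the blank coordinates of $J(x,y)\xi=\lambda\xi$ are all equal. Their sum is zero, so they vanish. \ep

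\section{Reduction to a difference equation}
\hspace{4mm} In this section we show that the signal nearly obeys an explicit recurrence. Fix $\sigma\in\{1,2\}$, and note that $P$ does not depend on $\sigma$.

To construct orbits, it is convenient to open the loop. For $\alpha,\alpha'\in\R^m$ with $|\alpha|,|\alpha'|\leq A$, let $P[\alpha,\alpha']$ be the tensor obtained by replacing $a(x)$ and $a(y)$ in (\ref{reg}) with $\bar x\alpha$ and $\bar y\alpha'$. By the choice of the ranges, it is a transition probability tensor. A two-sided sequence in $\Delta_n$ is {\em driven by} $(\alpha_t)$ if
\begin{equation}\label{drive}
x^{(t)}=P[\alpha_{t-1},\alpha_{t-\sigma}]\,x^{(t-1)}x^{(t-\sigma)}
\end{equation}
for all $t$. If moreover $a(x^{(t)})=\alpha_t$ for all $t$, then it is an orbit of $P$. We also define
\[
U:=\{x\in\Delta_n\;|\;\mbox{the total mass of $x$ on the nonblank states is less than }\eta\}.
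\]

\begin{Lemma}\label{amp}
Suppose that $(x^{(t)})$ is either a driven sequence or an orbit with initial vectors in $U$. Put $q^{(t)}:=q(x^{(t)})$, except that in the second case $q^{(t)}:=0$ for all $t\leq0$. With $L:=Br(1+\sigma)$, we have, uniformly in $t$,
\[
a(x^{(t)})=f(x^{(t)})e_0+h(q^{(t-L)})+O(1/r).
\]
\end{Lemma}

\noindent{\bf Proof.} By (\ref{read}), $|q^{(t)}|\leq R$. Let $\pi_t$ be the probability measure that gives mass $(1\pm q^{(t)}_i/R)/(2m)$ to $\pm e_i$. Let $\pi_t^{[b]}$ be the law of the multiset of $2^b$ independent samples from $\pi_t$. In the second case, replace all these measures by zero for $t\leq0$.

For a cell $C=(b,\ell,c)$, write $x_C$ for the restriction of $x$ to $C$, regarded as a measure on multisets. Put
\[
L_C:=br(1+\sigma)+\ell+(\sigma-1)c,\qquad \hat x^{(t)}_C:=\mu_C\,\pi^{[b]}_{t-L_C},\qquad E_C:=\sup_t\|x^{(t)}_C-\hat x_C^{(t)}\|_1 ,
\]
where the supremum is over all times at which $x^{(t)}$ is defined.

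\medskip{\it{\bf Fact} For every cell $C=(b,\ell,c)$,}
\begin{equation}\label{err}
E_C\leq(100r+13\ell)\,r^2\tau_b\,\mu_C+\ell(2\gamma)^\ell\eta .
\end{equation}

We prove this by induction over the layers. At an initial time, $\hat x_C^{(t)}=0$ and $\|x_C^{(t)}\|_1<\eta$. By (\ref{par}), the right side of (\ref{err}) is at least $\eta$, so only the other times need attention. At those times, the term $\delta e$ contributes at most $\eta$ to the norm in each cell, by (\ref{count}).

In the first cell, (P1) gives $x_C^{(t)}=\delta e+\mu_0\pi_t$. Hence $E_C\leq\eta$.

Suppose that (\ref{err}) holds up to the layer $(b,\ell)$, where $b<B$ and $\ell<2r-1$. Let $M_t$ be the total mass of $x^{(t)}$ in these layers. Since $126r^3\tau_b\leq1$, each of their cells $C$ has mass at most $2\mu_C+\tau_0^2$, by (\ref{par}). There are at most $3Br^2$ such cells, and $3B\tau_0\leq1$. So (\ref{mass}) gives $M_t\leq13r^2\tau_b$.

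Let $C=(b,\ell+1,c)$, $C'=(b,\ell,c)$ and $C''=(b,\ell,c-1)$. A cell that does not exist is omitted from the formulas. By (P2) and (P3),
\[
x_C^{(t)}=\delta e+\gamma(1-M_{t-\sigma})\,x_{C'}^{(t-1)}+\gamma(1-M_{t-1})\,x_{C''}^{(t-\sigma)} .
\]
Since $\mu_C=\gamma\mu_{C'}+\gamma\mu_{C''}$ and $L_C=L_{C'}+1=L_{C''}+\sigma$, we also have
\[
\hat x_C^{(t)}=\gamma\hat x_{C'}^{(t-1)}+\gamma\hat x_{C''}^{(t-\sigma)}.
\]
Subtracting and using $(1-M)x-\hat x=(1-M)(x-\hat x)-M\hat x$, we get
\[
E_C\leq\eta+\gamma E_{C'}+\gamma E_{C''}+13r^2\tau_b\,\mu_C .
\]
This gives (\ref{err}) for $C$.

It remains to treat $C=(b+1,0,0)$. Let $C'=(b,2r-1,r)$ and $C''=(b,2r-1,r-1)$. Again $L_C=L_{C'}+1=L_{C''}+\sigma$. Writing $*$ for the convolution of measures on multisets, we obtain from (P4) and $\gamma_b\tau_b^2=\mu_{b+1}$ that
\[
x_C^{(t)}=\delta e+\gamma_b\,x_{C'}^{(t-1)}*x_{C''}^{(t-\sigma)},\qquad
\hat x_C^{(t)}=\gamma_b\,\hat x_{C'}^{(t-1)}*\hat x_{C''}^{(t-\sigma)} .
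\]
By induction and (\ref{par}), $E_{C'},E_{C''}\leq\varepsilon\tau_b$, where $\varepsilon:=127r^3\tau_b\leq1$. Therefore
\[
E_C/\mu_{b+1}\leq2\varepsilon+\varepsilon^2+\tau_0\leq400r^3\tau_b=100r^3\tau_{b+1}.
\]
This proves the Fact.

\medskip
For the last cell, the Fact says that $\|x_C^{(t)}/\mu_B-\pi^{[B]}_{t-L}\|_1\leq400/r$. Since $h$ is bounded, (\ref{sig}) gives
\[
a(x^{(t)})-f(x^{(t)})e_0=\sum_k\pi^{[B]}_{t-L}(k)\,h\big(mR\langle k\rangle\big)+O(1/r).
\]
If $\pi_{t-L}=0$, the sum is $0=h(q^{(t-L)})$. Otherwise, $mR\langle k\rangle$ is the average of $K$ independent vectors with Euclidean norm $mR$ and mean $q^{(t-L)}$. Its expected distance from the mean is at most $mR/\sqrt K=O(1/r)$. The lemma follows because $h$ is Lipschitz. \ep

\medskip
Put $T:=L+\sigma+1$. For a two-sided sequence $\alpha=(\alpha_t)$, define
\[
Q_t(\alpha):=(\alpha_t-\alpha_{t-1})\circ(\alpha_{t+\sigma-1}-\alpha_{t+\sigma-2}).
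\]

\begin{Theorem}\label{t2}
Let $P$ be the tensor of Section 2.2.
\begin{itemize}
\item[(a)] Every two-sided sequence $\alpha$ with $|\alpha_t|\leq A$ drives exactly one sequence $(x^{(t)})$. The vector $x^{(t)}$ is a polynomial function, the same for all $t$, of finitely many of $\alpha_{t-1},\alpha_{t-2},\ldots$. Moreover,
\[
a(x^{(t)})=h\big(Q_{t-T}(\alpha)\big)+O(1/r).
\]
\item[(b)] For an orbit with initial vectors in $U$, put $\alpha_t:=a(x^{(t)})$ for $t\geq1$ and $\alpha_t:=0$ for $t\leq0$. Then
\[
\alpha_1=e_0+O(1/r),\qquad \alpha_t=h\big(Q_{t-T}(\alpha)\big)+O(1/r)\quad(t\geq2).
\]
\end{itemize}
\end{Theorem}

\noindent{\bf Proof.} (a) Arrange the nonblank states in groups: $z,f,u,v,w$, followed by the layers in their order. On $\Delta_n$, equation (\ref{drive}) expresses the coordinates in each group as polynomials in the inputs and in past coordinates of earlier groups. The blank coordinates are equal, so they are determined by the total mass. Induction over the groups gives uniqueness and polynomial dependence. For existence, start (\ref{drive}) from arbitrary probability vectors at time $t_0$ and let $t_0\to-\infty$. By the same induction, each $x^{(t)}$ is eventually independent of $t_0$.

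Write $u^{(t)}:=u(x^{(t)})$, and similarly for the other registers. By (\ref{reg}) and (\ref{read}), we have $z^{(t)}=1$, $f^{(t)}=0$, $u^{(t)}=\alpha_{t-1}$, $v^{(t)}=\alpha_{t-1}\circ\alpha_{t-\sigma}$ and
\[
w^{(t)}=\alpha_{t-2}\circ\alpha_{t-1-\sigma}-\alpha_{t-1}\circ\alpha_{t-1-\sigma}-\alpha_{t-2}\circ\alpha_{t-\sigma}.
\]
Consequently,
\begin{equation}\label{qq}
\begin{aligned}
q^{(t)}&=w^{(t-1)}+\alpha_{t-2}\circ\alpha_{t-1-\sigma}\\
&=(\alpha_{t-2}-\alpha_{t-3})\circ(\alpha_{t-1-\sigma}-\alpha_{t-2-\sigma})=Q_{t-\sigma-1}(\alpha).
\end{aligned}
\end{equation}
Now apply Lemma \ref{amp}.

(b) The forms $a,z,u,v,w$ do not involve blank states, so they are $O(r^{18}\eta)$ on $U$. Hence $f^{(1)}=1+O(1/r)$, and $f^{(t)}=0$ for $t\geq2$. For $t\geq1$, equations (\ref{reg}) express $q^{(t)}$ as a polynomial of degree at most $2$, with boundedly many terms, in the initial values of $a,u,v,w$ and in $\alpha_1,\alpha_2,\ldots$. When these initial values are replaced by zero, the computation (\ref{qq}) applies. Since $|\alpha_t|\leq A$, we obtain $q^{(t)}=Q_{t-\sigma-1}(\alpha)+O(r^{26}\eta)$. For $t\leq0$, both $q^{(t)}$ and $Q_{t-\sigma-1}(\alpha)$ are zero. The claim follows from Lemma \ref{amp}, the Lipschitz property of $h$, and $h(0)=0$. \ep

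\section{Nonconvergence of the power method and of the second order Markov process}
\hspace{4mm} We now choose $h$ and prove the main result. A {\em walk} in a directed graph is a sequence $(\omega_t)_{t\in\mathbb Z}$ of vertices with an arc $\omega_t\to\omega_{t+1}$ for each $t$.

We use the Poincar\'e--Miranda theorem \cite{ku}: continuous functions $G_1,\ldots,G_s$ on a closed box in $\R^s$ have a common zero if each $G_i$ is positive on one of the two faces perpendicular to the $i$-th axis and negative on the other. It was applied to periodic orbits of Markus--Yamabe maps in \cite{gm}.

\begin{Theorem}\label{main}
Suppose that $\Gamma$ is a strongly connected directed graph on $\{1,\ldots,d\}$, $d\geq3$, without loops or $2$-cycles. Put $\kappa:=1/(76d+331)$. For every sufficiently large $n$, there is a spectrally trivial third order $n$ dimensional transition probability tensor $P$ with
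\[
\min_{i,j,k}p_{ijk}\geq\Big(\frac12-n^{-\kappa}\Big)\frac1n
\]
such that the following hold for both the power method and the second order Markov process.
\begin{itemize}
\item[(a)] There are pairwise disjoint compact sets $X_1,\ldots,X_d\subset\Delta_n$ such that, for every walk $(\omega_t)$ in $\Gamma$, some two-sided orbit satisfies $x^{(t)}\in X_{\omega_t}$ for all $t$. If the walk has least period $p$, the orbit can be chosen with least period $p$.
\item[(b)] There is a relatively open set $U\subset\Delta_n$, containing $e/n$ and of relative volume at least $1-n^{-\kappa}$, such that no orbit with its initial vectors in $U$ converges.
\end{itemize}
\end{Theorem}

\noindent{\bf Proof.} Let $\chi:\R\to[0,1]$ be an even Lipschitz function that equals $0$ on $[-\frac18,\frac18]$ and $1$ outside $(-\frac14,\frac14)$. Let $\psi:\R\to\R^m$ be an even bounded Lipschitz map that vanishes on $[-\frac18,\frac18]$ and satisfies
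\[
\psi(y^2)=8d\,(y-k)\,e_k\qquad\mbox{for }|y-k|\leq\tfrac13,\;\;k=1,\ldots,d .
\]
Such a map exists, because these conditions concern disjoint compact intervals. Define
\begin{equation}\label{h}
h(q):=\chi(q_0)e_0+\sum_{i=1}^d\psi(q_i)\prod_{j:\;i\to j}\big(1-\chi(q_j)\big).
\end{equation}
Then $h$ is bounded and Lipschitz, and $h(0)=0$. Let $P$ be the corresponding tensor. Since $r=\lfloor n^{1/(76d+330)}\rfloor$, Theorem \ref{t1} gives spectral triviality and the bound on the entries.

Fix $\zeta\in(0,\frac1{40})$, sufficiently small in terms of $d$. Take $n$ so large that all error terms in Theorem \ref{t2} have norm less than $\zeta$.

\medskip{\bf Part I} (Prescribed walks). Put
\[
X_i:=\{x\in\Delta_n\;|\;a(x)_i\geq\tfrac34,\;\;|a(x)_j|\leq\tfrac14\mbox{ for all }j\neq i\}.
\]
These sets are compact and pairwise disjoint. Let $(\omega_t)$ be a walk of least period $p$. Consider the box in $\R^{pm}$ formed by the $p$-periodic sequences $\alpha$ with
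\[
|\alpha_{t,\omega_t}-\omega_{t+T}|\leq\tfrac14,\qquad |\alpha_{t,i}|\leq\zeta\quad(i\neq\omega_t).
\]
Thus the position of the large coordinate $y_t:=\alpha_{t,\omega_t}$ records the present vertex, and its size records the vertex $T$ steps later. Note that $\frac34\leq y_t\leq d+\frac14$.

Any three consecutive vertices of the walk are distinct. Hence, with constants depending only on $d$,
\[
Q_t(\alpha)=\begin{cases}y_t^2e_{\omega_t}+y_{t-1}^2e_{\omega_{t-1}}+O(\zeta)&\mbox{if }\sigma=1,\\ -y_t^2e_{\omega_t}+O(\zeta)&\mbox{if }\sigma=2.\end{cases}
\]
Substitute this in (\ref{h}). Both $\chi$ and $\psi$ vanish at the coordinates of size $O(\zeta)$. If $\sigma=1$, the term $i=\omega_{t-1}$ vanishes because of the arc $\omega_{t-1}\to\omega_t$. In the term $i=\omega_t$ the product equals $1$, since there is no arc from $\omega_t$ to itself or to $\omega_{t-1}$. So $h(Q_t(\alpha))$ is exactly a multiple of one unit vector:
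\begin{equation}\label{hq}
h\big(Q_t(\alpha)\big)=\big(8d\,(y_t-k)+O(\zeta)\big)\,e_k,\qquad k=\omega_{t+T}.
\end{equation}

Let $(x^{(t)})$ be the sequence driven by $\alpha$, and put $G_t:=a(x^{(t)})-\alpha_t$. By Theorem \ref{t2}(a), $x^{(t)}$ and $G_t$ are $p$-periodic in $t$ and continuous in $\alpha$. The same theorem and (\ref{hq}) give the following signs.
\begin{itemize}
\item If $i\neq\omega_t$, then $|a(x^{(t)})_i|<\zeta$. So $G_{t,i}$ is negative on the face $\alpha_{t,i}=\zeta$ and positive on the face $\alpha_{t,i}=-\zeta$.
\item Let $k=\omega_{t+T}$. On the face $y_t=k\pm\frac14$ we have $G_{t+T,k}=\pm2d-y_{t+T}+O(\zeta)$, which has the sign $\pm$.
\end{itemize}
Since $t\mapsto t+T$ is a bijection modulo $p$, this matches the $pm$ functions $G_{t,i}$ one to one with the $pm$ coordinates of the box. By the Poincar\'e--Miranda theorem, they have a common zero. The corresponding driven sequence is a $p$-periodic orbit with $x^{(t)}\in X_{\omega_t}$. Its least period is $p$, because the sets $X_i$ are disjoint.

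Since $\Gamma$ is strongly connected, each finite segment of an arbitrary walk extends to a periodic walk. Take the corresponding orbits for segments that exhaust $\mathbb Z$. A subsequence converges at every time, by compactness, and its limit is an orbit that follows the given walk. This proves (a).

\medskip{\bf Part II} (Typical initial vectors). Let $U$ be the set defined in Section 3. By (\ref{count}), it contains $e/n$. A uniformly distributed point of $\Delta_n$ has expected nonblank mass $N/n\leq\eta/r$. By Markov's inequality, $U$ has relative volume at least $1-1/r\geq1-n^{-\kappa}$.

Take an orbit with initial vectors in $U$, and let $\alpha$ be as in Theorem \ref{t2}(b). Define a scalar sequence $\beta$ with values in $\{0,1\}$ by
\[
\beta_t:=0\;\;(t\leq0),\qquad\beta_1:=1,\qquad\beta_t:=|Q_{t-T}(\beta)|\;\;(t\geq2).
\]
Here $Q_{t-T}$ involves only times before $t$. We claim that $|\alpha_t-\beta_te_0|<\zeta$ for all $t$. This holds for $t\leq1$. If it holds before time $t\geq2$, then $Q_{t-T}(\alpha)$ is within $4\zeta+4\zeta^2<\frac18$ of $Q_{t-T}(\beta)e_0\in\{0,\pm e_0\}$. Hence $h(Q_{t-T}(\alpha))=\beta_te_0$ by (\ref{h}), and Theorem \ref{t2}(b) completes the induction.

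It remains to show that $\beta$ is not eventually constant. If $\sigma=2$, then $\beta_t=1$ exactly for $t=1,\,1+T,\,1+2T,\ldots$, since $T\geq3$. If $\sigma=1$, the recurrence allows only $0$ as an eventual value. But if $t$ were the last time with $\beta_t=1$, then $\beta_{t+1+T}=(\beta_{t+1}-\beta_t)^2=1$, a contradiction.

So $a(x^{(t)})$ is infinitely often within $\zeta$ of $0$, and infinitely often within $\zeta$ of $e_0$. Therefore $x^{(t)}$ does not converge. \ep

\begin{Corollary}\label{c1}
For every sufficiently large $n$, there is a spectrally trivial transition probability tensor with entries at least $(\frac12-n^{-1/711})\frac1n$ with the following properties. For each of the two iterations, the set of least periods is exactly $\{1,3,4,5,\ldots\}$, the topological entropy is at least $\log2$, and Theorem \ref{main}(b) holds with $\kappa=1/711$.
\end{Corollary}

\noindent{\bf Proof.} Take $d=5$, with the arcs $i\to i+1$ and $i\to i+2$ modulo $5$. The steps of size $1$ alone give a walk of least period $5$. For every other $p\geq3$, there is $k$ with $0<k<p$ and $p+k\equiv0\pmod5$. Repeating $k$ steps of size $2$ followed by $p-k$ steps of size $1$ gives a walk of least period $p$. The periods $1$ and $2$ are settled by Proposition \ref{p1}. Finally, there are $5\cdot2^t$ walk segments with $t$ steps. The corresponding orbit segments are separated by the least distance between the sets $X_i$, which gives the entropy bound. \ep

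\begin{Corollary}\label{c2}
For the power method, Theorem \ref{main} and Corollary \ref{c1} hold with tensors that also satisfy $p_{ijk}=p_{ikj}$.
\end{Corollary}

\noindent{\bf Proof.} Symmetrization preserves $F_P$ and the bound on the entries. It preserves spectral triviality by Proposition \ref{p1}(c). \ep

\medskip
In particular, the conjecture of Belitskii and Lyubich fails for positive quadratic stochastic operators, even when the spectral radius on the tangent space is identically zero.

\section{An example and remarks}
\hspace{4mm} Our dimensions are far too large for numerical tests, but the cancellation behind Theorem \ref{t1} can be checked by hand.

\begin{Example}\label{ex}
{\em Take scalar $a,u,v,w$ and $\sigma=1$ in (\ref{reg}), and close the loop without any layers by identifying $q$ with $a$. This gives the map
\[
\Phi(a,u,v,w):=(w+u^2,\;a,\;a^2,\;v-2au)
\]
on $\R^4$. Up to the order and signs of the variables, it is a quadratic map known from work on nilpotent Jacobians and the Markus--Yamabe problem, see \cite{ceghm,es}. The computation in Theorem \ref{t1} shows that $\nabla\Phi$ is nilpotent everywhere. Its orbits satisfy $a_t=(a_{t-2}-a_{t-3})^2$, and
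\[
\begin{aligned}
(1,0,0,0)&\to(0,1,1,0)\to(1,0,0,1)\to(1,1,1,0)\to(1,1,1,-1)\\
&\to(0,1,1,-1)\to(0,0,0,1)\to(1,0,0,0)
\end{aligned}
\]
is a $7$-cycle. The layers of Section 2.2 allow this mechanism to work inside a simplex, with an arbitrary bounded Lipschitz nonlinearity and with entries close to the bound of Hu and Qi.}
\end{Example}

For the tensors of Theorem \ref{main}, the ergodicity coefficients of Fasino and Tudisco satisfy $\mathcal T\leq\mathcal T_L+\mathcal T_R\leq1+2n^{-\kappa}$, by \cite[(5.11) and Corollary 5.3]{ft}. So the constant $1$ in their convergence criteria cannot be raised to a larger absolute constant, even for spectrally trivial tensors.

The oscillations are necessarily small. By (\ref{tv}), every orbit of these tensors satisfies $\limsup\|x^{(t)}-x^*\|_1\leq8n^{-\kappa}$. Since the coefficients of $a$ are $O(r^8)$, the orbits in Theorem \ref{main} oscillate by at least a constant times $r^{-8}$ in the $1$-norm, which is also a power of $n$. We have not optimized $\kappa$, and we do not know the least dimension in which a spectrally trivial tensor has a nonconvergent orbit.

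Finally, Corollary \ref{c2} does not extend in full to the second order Markov process. If $p_{ijk}=p_{ikj}>0$, an orbit of period $3$ satisfies $x^{(3)}-x^{(1)}=Px^{(2)}(x^{(1)}-x^{(3)})$. It is therefore constant, because a positive stochastic matrix does not have the eigenvalue $-1$. We leave open which longer periods this process can have for symmetric spectrally trivial tensors.

\begin{thebibliography}{99}

\bibitem{bl} G. R. Belitskii and Yu. I. Lyubich, {\em Matrix Norms and Their Applications}, Birkh\"auser, Basel, 1988.

\bibitem{b} O. Butkovsky, On ergodic properties of nonlinear Markov chains and stochastic McKean--Vlasov equations, arXiv:1311.6367.

\bibitem{cg} \'A. Casta\~neda and V. Gu\'{\i}\~nez, The discrete and continuous Markus--Yamabe stability conjectures, arXiv:1106.0755.

\bibitem{ceghm} A. Cima, A. van den Essen, A. Gasull, E. Hubbers and F. Ma\~nosas, A polynomial counterexample to the Markus--Yamabe conjecture, {\em Adv. Math.} 131 (1997), 453--457.

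\bibitem{es} A. van den Essen, {\em Polynomial Automorphisms and the Jacobian Conjecture}, Birkh\"auser, Basel, 2000.

\bibitem{hs} Explicit planar Markus--Yamabe counterexamples with certified topological horseshoes, preprint, arXiv:2612.42923.

\bibitem{ft} D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order stochastic processes, {\em SIAM J. Math. Data Sci.} 2 (2020), 740--769; arXiv:1907.04841.

\bibitem{gr} R. N. Ganikhodzhaev and U. A. Rozikov, Quadratic stochastic operators: results and open problems, arXiv:0902.4207.

\bibitem{gm} A. Gasull and V. Ma\~nosa, Periodic orbits of discrete and continuous dynamical systems via Poincar\'e--Miranda theorem, arXiv:1809.06208.

\bibitem{gly} D. F. Gleich, L.-H. Lim and Y. Yu, Multilinear PageRank, {\em SIAM J. Matrix Anal. Appl.} 36 (2015), 1507--1541.

\bibitem{hq} S. Hu and L. Qi, Convergence of a second order Markov chain, {\em Appl. Math. Comput.} 241 (2014), 183--192; arXiv:1307.6919.

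\bibitem{k} R. B. Kellogg, Uniqueness in the Schauder fixed point theorem, {\em Proc. Amer. Math. Soc.} 60 (1976), 207--210.

\bibitem{ku} W. Kulpa, The Poincar\'e--Miranda theorem, {\em Amer. Math. Monthly} 104 (1997), 545--550.

\bibitem{ln} W. Li and M. K. Ng, On the limiting probability distribution of a transition probability tensor, {\em Linear Multilinear Algebra} 62 (2014), 362--385.

\bibitem{mo} E. Mossel, Reconstruction on trees: beating the second eigenvalue, {\em Ann. Appl. Probab.} 11 (2001), 285--300.

\bibitem{sw} M.-H. Shih and J.-W. Wu, Asymptotic stability in the Schauder fixed point theorem, {\em Studia Math.} 131 (1998), 143--148.

\bibitem{sl} V. E. Slyusarchuk, Counterexamples to Lyubich's conjecture on a smooth mapping (in Russian), {\em Neliniini Kolyvannya} (1998), no. 1.

\end{thebibliography}
\end{document}
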